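# Decentralized spectral analysis with an additive dependence on the diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can compute the leading eigenvectors of its own weighted adjacency matrix by alternating a local multiplication with a network-wide orthonormalization. The running time of the algorithm of Kempe and McSherry, and of its accelerated successors, is accordingly an iteration count multiplied by the time for a global sum. We show that this product can be replaced by a sum.

Let $A$ be a symmetric matrix with $\|A\|_2<1$, supported on a synchronous network with $n$ nodes, diameter $D$ and one distinguished node. Suppose that the nodes know an integer $L\ge\max(12,\ln n)$ with $|\lambda_k|-|\lambda_{k+1}|\ge e^{-L}$. With probability at least $1-e^{-L}$, our algorithm finds the top $k$ eigenspace to within $e^{-L}$ in $O(D+L/\sqrt\gamma)$ rounds, where $\gamma=1-|\lambda_{k+1}/\lambda_k|$. It sends messages of $O(k^3L)$ bits, needs no further spectral information, and detects its own convergence. The term $D$ is necessary on every network. The second term is necessary in the worst case for algorithms with $B$-bit messages, provided that $k\le n/2$, $\gamma\le1/2$, and this term is $O(\sqrt{n/(B\log n)})$.

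*Keywords:* Eigenvectors; Decentralized algorithm; Chebyshev iteration; Predictive coding; Round complexity

## 1. Introduction

The leading eigenvectors of a network reveal its clusters, its bottlenecks and its important nodes. When the network is too large to collect in one place, it is natural to let the nodes compute them, each node learning only its own coordinates.

Kempe and McSherry [1] did so by decentralizing Orthogonal Iteration. Multiplication by the adjacency matrix takes one round. Orthonormalization requires a sum over all nodes, which they obtain by gossip. For error $\epsilon$ and a small relative gap $\gamma$, their main theorem uses about $\tau_{\rm mix}\gamma^{-2}\log^2(n/\epsilon)$ rounds, where $\tau_{\rm mix}$ is the mixing time. There is a further logarithmic factor, which depends on an assumed bound on the conditioning of the iterates. Later work has reduced both the number of iterations and the cost of a sum, but the two are still multiplied.

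With unlimited precision, one could simply postpone orthonormalization to the end. However, different eigenvectors grow at different exponential rates. After $t$ steps, the $k$th eigenvector is in general visible only in numbers with $\Omega(t)$ digits. Projecting out the larger eigenvectors once does not help, because rounding errors bring them back. An accelerated method faces a second difficulty: it must be tuned to $|\lambda_{k+1}|$, which is itself a global quantity.

### 1.1. Our contributions

We overcome both difficulties. Suppose that $\|A\|_2<1$ and that the absolute gap $|\lambda_k|-|\lambda_{k+1}|$ is at least a known constant power of $\epsilon/n$. Then our algorithm computes the top $k$ eigenspace to within $\epsilon$, with high probability, in

$$O\big(D+\gamma^{-1/2}\log(n/\epsilon)\big)$$

rounds (Theorem 1). Thus the network is paid for only once, and only through its diameter, which is at most twice the total variation mixing time [13]. Messages contain $O(k^3)$ numbers, the size stated in [1], and each number now has only $O(\log(n/\epsilon))$ bits. Theorem 11 shows that the bound is optimal among all algorithms, in the range given in the abstract.

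The algorithm rests on two ideas.

1. **Long numbers can be sent in short messages.** We run a Chebyshev recurrence with no normalization. Its entries become huge, but each nearly obeys a linear recurrence of order $2k$. A neighbor can therefore predict all but $O(k)$ words of the next entry, without knowing any eigenvalue. Only the correction is sent.
2. **The recurrence can be tuned locally.** A node can test, from its own history, whether an eigenvalue lies just above a given threshold. We use this test in a binary search that involves no global communication and leaves $O(k)$ candidates for $|\lambda_{k+1}|$. Two batches of global sums then finish the computation.

The speedup has two costs. Global sums are taken on a breadth-first tree instead of by gossip, and nodes store integers whose length grows linearly with the number of steps.

### 1.2. Applications

The output has the same form as in [1]: every node holds one row of an orthonormal basis. It can therefore be used for the same purposes, such as locating bottlenecks and weak ties.

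The method also estimates eigenvalues with no gap assumption (Theorem 2). Consider the normalized Laplacian $\mathcal L$ of a graph with polynomially bounded integer weights, messages of $O(\log n)$ bits, and $n^{-O(1)}\le\delta\le1$. Applied to $\mathcal L/3$, the theorem approximates the largest eigenvalue within a factor $1+\delta$ in $O(D+\log n/\sqrt\delta)$ rounds. This improves the bound $O(D+\log^2n/\delta)$ of Maus and de Vos [4]. Applied to $(2I-\mathcal L)/3$, it gives the $j$th smallest eigenvalue to additive error $\delta$ in $O(D+j^3\log n/\sqrt\delta)$ rounds.

### 1.3. Related work

Ye and Zhang [2] decentralize the power method in $\tilde O(\sqrt{\tau_{\rm rel}}/\gamma)$ rounds, where $\tau_{\rm rel}$ is the inverse spectral gap of the gossip matrix. Aguié, Even and Massoulié [3] improve this to $\tilde O(\sqrt{\tau_{\rm rel}/\gamma})$, given a momentum parameter tuned to $\lambda_{k+1}$. Both papers allow the matrix to be a general sum of local matrices and exchange entire iterates. We make no claim about that more general problem. In our setting, the accelerated iteration of [3] with sums taken on a tree would use $O(D\gamma^{-1/2}\log(n/\epsilon))$ rounds.

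The closest work with bounded messages is that of Maus and de Vos [4]. They obtain an additive dependence on $D$ for the single largest eigenvalue. For further eigenvalues they repeat global projections, in order to suppress the growth of rounding errors.

Chebyshev acceleration of subspace iteration is classical [5]. Sahai, Speranzon and Banaszuk [6] run a three-term recurrence on a network in its non-growing regime, and let each node analyze its own time series. Zhu, Klus and Sahai [7] replace their Fourier analysis by dynamic mode decomposition, which is exact after $O(n)$ steps. Our local test is in the same spirit.

Using past values to shorten messages has been studied for average consensus by Yildiz and Scaglione [8]. Weiss et al. [9] use a learned linear predictor to recover the high-order digits of a signal. Our bound on the prediction error is a quantitative form of an argument of Massey [10]. The network and the moving-cut argument in our lower bound come from Elkin [11] and Das Sarma et al. [12].

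## 2. The algorithm

The network is a connected graph with $n\ge2$ nodes and diameter $D$. The matrix $A$ is real and symmetric, with $a_{vw}=0$ unless $v$ and $w$ are equal or adjacent. Node $v$ knows row $v$. In each round, every node may send one message to each neighbor. As in [1], one node is distinguished (we call it the *root*), and arithmetic within a node is exact. Messages are bit strings.

Let $u_1,\dots,u_n$ be orthonormal eigenvectors, ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. For $k<n$, let $P$ be the projection onto the span of $u_1,\dots,u_k$. We write $p=k+1$ and $\mu_j=\ln|\lambda_j|$. All nodes know $k$ and a precision parameter $L$. A *word* consists of $O(L)$ bits.

Let $g(\theta)=\ln\cosh\theta$ for $\theta\ge0$. Let $f$ be the inverse of $g$, extended by $f(h)=0$ for $h<0$.

### 2.1. Chebyshev iteration with predicted messages

At the outset, each node draws its row of an $n\times p$ standard Gaussian matrix $\Omega$. This is the only randomness used. A *run* at *level* $y\in[-3L,0]$ uses the threshold $\rho=e^y$ and the integer matrices

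$$X_0=\operatorname{round}(e^{6L}\Omega),\qquad X_s=\operatorname{round}\Big(\frac2\rho AX_{s-1}\Big)-X_{s-2}\quad(s\ge1),\tag{1}$$

with $X_s=0$ for $s<0$.

Let $(z_s)$ be the sequence of values of one matrix entry. To predict $z_s$, let $\hat c\in\mathbb R^{2k}$ be the unique minimizer of

$$\|c\|^2+\sum_{r=s-2k}^{s-1}\Big(z_r+\sum_{a=1}^{2k}c_az_{r-a}\Big)^2,\tag{2}$$

and put $\hat z_s=-\sum_a\hat c_az_{s-a}$. Only earlier values are involved, so sender and receiver obtain the same prediction.

> **Algorithm 1. Run$(y,T)$, at node $v$**
>
> Compute row $v$ of $X_0$. Then, for $s=0,\dots,T-1$:
>
> 1. For each entry $z_s$ of row $v$ of $X_s$, form $z_s-\operatorname{round}(\hat z_s)$.
> 2. If one of these integers exceeds $e^{300pL}$ in absolute value, quit. Otherwise send them to all neighbors.
> 3. If some neighbor sent nothing, quit. Otherwise reconstruct the neighbors' rows of $X_s$.
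> 4. Compute row $v$ of $X_{s+1}$.

A node that does not quit *completes* the run. Messages have $O(p^2)$ words, and every row that is computed agrees exactly with (1).

### 2.2. Searching for the threshold locally

If $\rho$ is too far below $|\lambda_p|$, the predictions may fail. If it is too far above, the run does not separate $\lambda_k$ from $\lambda_p$. We search for a suitable level in stages. Stage $i=0,1,\dots$ has the parameters

$$h_i=L2^{-i},\qquad \alpha_i=f(h_i),\qquad s_i=\lceil20pL/\alpha_i\rceil .$$

Define an operator on sequences by $(SX)_s=\frac\rho2(X_{s+1}+X_{s-1})$. By (1), it acts almost like $A$, but a node can apply it to its own history. For a polynomial $q$ of degree at most $k$, let $\|q\|$ be the Euclidean norm of its coefficients, and let $Y_s(q)$ be row $v$ of $(q(S)X)_s$.

Suppose that $v$ has completed a run of length $3s_i$ at level $y$. We say that $y$ *passes* at $v$ if some such $q$ satisfies

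$$\|Y_{s_i}(q)\|^2>e^{26L}\|q\|^2+e^{-12s_i\alpha_i}\|Y_{2s_i}(q)\|^2 .\tag{3}$$

In words, some filtered version of the history grows, but only slowly. Checking (3) amounts to testing a $p\times p$ matrix for semidefiniteness.

> **Algorithm 2. LocalSearch$(t)$, at node $v$**
>
> Maintain a list of distinct levels, always truncated to its $100p$ largest members. Start with $\{-3L,-2L\}$. For $i=0,1,\dots$, as long as $3s_i\le t$:
>
> 1. For $3s_i$ rounds, send the list to all neighbors and merge their lists into it.
> 2. Execute Run$(y,3s_i)$ in parallel for all $y$ on the list.
> 3. Form a new list from the levels $y+h_i/2$ and $y+h_i$, for all $y$ that pass at $v$.

By induction, the levels at the start of stage $i$ are multiples of $h_i$ in $[-3L,-2h_i]$.

### 2.3. The complete algorithm

The root *measures* a list of levels as follows. It broadcasts the list, and all nodes execute Run$(y,t)$ for every $y$ on it. For each run completed by all nodes, the integer matrix $K=X_t^TX_t$ is summed along the tree. From $K$, the root obtains the singular values $\sigma_1\ge\dots\ge\sigma_p$ of $X_t$ and the estimate

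$$\hat\mu(y)=y+g\Big(\frac1t\ln\max(1,\sigma_p)\Big).$$

> **Algorithm 3. PredictiveEigenspace$(k,L)$**
>
> 1. Build a breadth-first tree from the root. Set $t$ to the larger of its depth and $21$.
> 2. Execute LocalSearch$(t)$. Collect at the root the $100p$ largest levels in the union of the lists.
> 3. Measure these levels. Let $\bar\mu$ be the smallest estimate, or $0$ if there is none.
> 4. Let $\eta=g(L/t)$. Measure the level $-2L$ and all multiples of $\eta$ in $[\bar\mu-2840p\eta,\ \bar\mu+\eta]\cap[-2L,0]$.
> 5. If a run from line 4 has $\sigma_k\ge e^{11L}\max(1,\sigma_p)$, broadcast its level and its matrix $K$. Each node outputs its row of $Q=X_tR$ and stops. Here the columns of $R$ are the top $k$ orthonormal eigenvectors of $K$, chosen by a common rule and divided by $\sigma_1,\dots,\sigma_k$.
> 6. Otherwise, double $t$ and return to line 2.

We state the running time in terms of

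$$\phi=\operatorname{arccosh}|\lambda_k/\lambda_{k+1}|\ \ge\ \max\big(\sqrt{2\gamma},\ \ln|\lambda_k/\lambda_{k+1}|\big),$$

with $\phi=\infty$ if $\lambda_{k+1}=0$. This covers small and large gaps at once.

**Theorem 1.** *Let $1\le k<n$, and let $L\ge\max(12,\ln n)$ be an integer. Suppose that $\|A\|_2<1$ and $|\lambda_k|-|\lambda_{k+1}|\ge e^{-L}$. Algorithm 3 uses messages of $O(k^3L)$ bits. With probability at least $1-e^{-L}$, it stops after*

$$O(D+L/\phi)$$

*rounds, and its output $Q$ has orthonormal columns and satisfies $\|QQ^T-P\|_2\le e^{-L}$.*

*With messages of $O(bL)$ bits, for $1\le b\le k^3$, the same guarantee can be obtained in $O(D+(k^3/b)(1+L/\phi))$ rounds.*

**Theorem 2.** *Let $0\le k<n$, let $L\ge\max(12,\ln n)$ be an integer, and let $\|A\|_2<1$ and $e^{-L}\le\delta\le1$. In $O(D+(k+1)^3L/\sqrt\delta)$ rounds with messages of $O(L)$ bits, all nodes can obtain a number $\hat\lambda$ such that, with probability at least $1-e^{-L}$,*

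$$|\lambda_{k+1}|\le\hat\lambda\le(1+\delta)\max(|\lambda_{k+1}|,e^{-2L}).$$

**Remark 3.** The condition $\|A\|_2<1$ only fixes the scale. It holds after division by $2n\max|a_{vw}|$. For an arbitrary symmetric matrix with a positive gap, error $\epsilon$ thus calls for $L=O\big(\log\frac{n\|A\|_2}{\epsilon(|\lambda_k|-|\lambda_{k+1}|)}\big)$.

## 3. Analysis

We analyze a single run in Section 3.1, the local search in Section 3.2, and the stopping rule in Section 3.3. Throughout, $\|A\|_2<1$, $L\ge12$ and $p\le n\le e^L$. We assume that $t$ and all run lengths are at most $e^L-1$, and verify this in the proofs of the theorems. None of the lemmas uses the gap assumption. Constants are not optimized.

The derivative $g'=\tanh$ is increasing and concave and vanishes at $0$. Also, $e^\theta/2\le\cosh\theta\le e^\theta$. It follows that $f$ is nondecreasing and subadditive, and that for $h,\theta\ge0$ and $c\ge1$,

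$$\begin{gathered}\max(h,\sqrt{2h})\le f(h)\le h+\ln2,\qquad \sqrt c\,f(h)\le f(ch)\le cf(h),\\ \tfrac\theta2\tanh\theta\le g(\theta)\le\tfrac{\theta^2}2 .\end{gathered}\tag{4}$$

In particular, $g(e^{-L})\ge e^{-3L}$.

We will assume that

$$\|\Omega\|_F\le e^{2L},\qquad \sigma_p\big([u_1\cdots u_p]^T\Omega\big)\ge e^{-3L}.\tag{5}$$

The first inequality fails with probability at most $e^{-2L}$, by Markov's inequality for $\|\Omega\|_F^2$. The second concerns a $p\times p$ standard Gaussian matrix. If it fails, some row lies within $\sqrt p\,e^{-3L}$ of the span of the others. Each such distance is the absolute value of a standard Gaussian, so this has probability at most $p^{3/2}e^{-3L}\le e^{-3L/2}$.

### 3.1. Analysis of a run

Fix a level $y$ and put $\theta_j=f(\mu_j-y)$. Thus $\cosh\theta_j=|\lambda_j|/\rho$ if $|\lambda_j|\ge\rho$, and $\theta_j=0$ otherwise. We first show that the component along $u_j$ grows at rate $\theta_j$, in spite of rounding.

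Let $E_s$ be the rounding error in (1). Put $F_0=e^{6L}\Omega+E_0$, $F_s=E_s$ for $s>0$, and $F_s=0$ for $s<0$. Then

$$X_s-\tfrac2\rho AX_{s-1}+X_{s-2}=F_s,\qquad \sum_s\|E_s\|_F\le e^{2L},\qquad \sum_s\|F_s\|_F\le e^{9L}.\tag{6}$$

In terms of the Chebyshev polynomials of the second kind,

$$X_s=\sum_{r=0}^sU_{s-r}(A/\rho)F_r.\tag{7}$$

Recall that $|U_s|\le s+1$ on $[-1,1]$. Moreover, $|U_s(\pm\cosh\theta)|=\sum_{a=0}^se^{(s-2a)\theta}$. This quantity is nondecreasing in $s$ and lies between $e^{s\theta}$ and $(s+1)e^{s\theta}$.

**Lemma 4.** *Define the row vectors $w_{j,s}=e^{-s\theta_j}u_j^TX_s$ for $s\ge0$.*

1. *$\sum_j\|w_{j,s}\|^2\le e^{20L}$.*
2. *If $m\le p$ and $|\lambda_m|\ge\rho$, then $\|\sum_{j\le m}c_jw_{j,s}\|\ge\|c\|$ for all $c\in\mathbb R^m$.*
3. *For $j\le p$, we have $e^{s\theta_j}\le\max(1,\sigma_j(X_s))\le e^{10L+s\theta_j}$. Also, $\|(I-P)X_s\|_2\le e^{10L+s\theta_p}$.*

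**Proof.** By (7), $w_{j,s}$ is a combination of the vectors $u_j^TF_r$ with coefficients of absolute value at most $s+1\le e^L$. Part 1 follows from (6) and the triangle inequality.

If $|\lambda_j|\ge\rho$, the monotonicity of $|U_s|$ lets us write

$$w_{j,s}=\beta_j\Big(e^{6L}u_j^T\Omega+\sum_r\xi_{j,r}u_j^TE_r\Big),\qquad|\beta_j|\ge1,\quad|\xi_{j,r}|\le1.$$

By (5) and (6), the matrix whose rows are the bracketed vectors for $j\le m$ has $m$th singular value at least $e^{3L}-e^{2L}\ge1$. This gives Part 2.

Removing from $X_s$ its components along $u_1,\dots,u_{j-1}$ is a change of rank at most $j-1$. By Part 1, what remains has norm at most $e^{10L+s\theta_j}$. This proves both upper bounds in Part 3. The lower bound is trivial if $\theta_j=0$, and otherwise follows from Part 2 with $m=j$. □

We turn to the predictions. For $c\in\mathbb R^{2k}$, let $C$ be the filter $(Cz)_r=z_r+\sum_ac_az_{r-a}$. If some filter with bounded coefficients fits the sequence, the fitted filter predicts well, even when the two filters are far apart.

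**Lemma 5.** *Let $M\ge1$. Suppose that some $c$ with $\|c\|\le M$ has $|(Cz)_r|\le M$ for all $r\le s$. Then $|z_s-\hat z_s|\le3(2k+1)M^2$.*

**Proof.** Let $\hat C$ be the filter of the minimizer $\hat c$ of (2), so that $z_s-\hat z_s=(\hat Cz)_s$. Comparison with $c$ shows that the minimum in (2) is at most $(2k+1)M^2$. This bounds both $\|\hat c\|^2$ and $\sum_{a=1}^{2k}(\hat Cz)_{s-a}^2$.

Filters commute. Evaluating $C\hat Cz=\hat CCz$ at time $s$ gives

$$(\hat Cz)_s=(Cz)_s+\sum_a\hat c_a(Cz)_{s-a}-\sum_ac_a(\hat Cz)_{s-a}.$$

By the Cauchy–Schwarz inequality, each of the three terms is at most $(2k+1)M^2$ in absolute value. □

**Lemma 6.** *Suppose that $T\theta_p\le132pL$. If all nodes within distance $T$ of $v$ start Run$(y,T)$, then $v$ completes it.*

**Proof.** Let $(C_jz)_r=z_r-(2\lambda_j/\rho)z_{r-1}+z_{r-2}$, and let $C=C_1\cdots C_k$. The coefficients of each factor have absolute sum at most $2+2e^{3L}\le e^{4L}$.

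For $j\le k$, equation (6) says that $C_j$ maps the sequence $u_j^TX$ to $u_j^TF$. Hence $\|u_j^T(CX)_r\|\le e^{4kL+9L}$. For $j>k$, Lemma 4 gives $\|u_j^T(CX)_r\|\le e^{4kL+10L+132pL}$. Summing squares over $j$, we get $\|(CX)_r\|_F\le e^{143pL}$ for all $r\le T$.

Lemma 5 therefore applies to every entry, with $M=e^{143pL}$. All transmitted integers are at most $3(2k+1)e^{286pL}+1\le e^{300pL}$ in absolute value, so no node quits in line 2. By induction on $s$, every node within distance $T-s$ of $v$ obtains its row of $X_s$. □

### 3.2. Analysis of the local search

By (4), $\alpha_i\le2L$ and $\alpha_{i+1}\le\alpha_i/\sqrt2$. Consequently,

$$s_i\ge10p,\qquad 20pL\le s_i\alpha_i\le22pL.\tag{8}$$

Call stage $i$ *feasible* if $3s_i\le e^L-1$. Only feasible stages are executed. A feasible stage has $\alpha_i\ge e^{-L}$, and hence $h_i\ge e^{-3L}$. So there are at most $5L$ feasible stages, and every level that occurs can be named with one word.

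Suppose that $\mu_p\ge-2L$. The search is meant to follow the levels

$$y_i^*=h_i(\lfloor\mu_p/h_i\rfloor-1).$$

They satisfy $h_i\le\mu_p-y_i^*<2h_i$. Furthermore, $y_0^*\in\{-3L,-2L\}$ and $y_{i+1}^*\in\{y_i^*+h_i/2,\ y_i^*+h_i\}$. Fix a node $v^*$ with $|u_p(v^*)|\ge n^{-1/2}$, and let $\mathbf e$ be its coordinate vector.

Let $q_i$ be the product of the factors $x-\lambda_j$ over all $j$ with $\mu_j\ge y_i^*+3h_i$, scaled so that $\|q_i\|=1$. Its degree is at most $k$. Put

$$\zeta_i=U_{s_i}(e^{-y_i^*}A)\,q_i(A)\,\mathbf e .$$

These vectors do not depend on $\Omega$. Hence, except with probability $5Le^{-3L}\le e^{-2L}$,

$$\|\zeta_i^T\Omega\|\ge e^{-3L}\|\zeta_i\|\quad\text{for all feasible }i.\tag{9}$$

From now on we also assume (9) whenever $\mu_p\ge-2L$. The total probability that (5) or (9) fails is at most $2e^{-2L}+e^{-3L/2}\le e^{-L}$. The rest of the analysis is deterministic.

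**Lemma 7.** *Consider a feasible stage $i$.*

1. *If $y$ passes at some node, then either $y<\mu_p$, or $\mu_j-49h_i<y<\mu_j$ for some $j\le k$.*
2. *If $\mu_p\ge-2L$ and $v^*$ completes the run at level $y_i^*$, then $y_i^*$ passes at $v^*$.*

**Proof.** We drop the index $i$. By (6), $(SX)_r-AX_r=\frac\rho2F_{r+1}$. The operators $S$ and $A$ commute, and neither increases the maximum Frobenius norm of a sequence. The identity $S^a-A^a=\sum_{m<a}A^mS^{a-1-m}(S-A)$ thus gives

$$\|(S^aX)_r-A^aX_r\|_F\le ke^{9L}\qquad(a\le k,\ r\in\{s,2s\}).$$

All times involved are at most $2s+k\le3s$.

Let $\|q\|=1$, so that the coefficients of $q$ have absolute sum at most $e^{L/2}$. Then $Y_r(q)$ is within $e^{11L}$ of row $v$ of $q(A)X_r$. With $b_j=u_j(v)q(\lambda_j)$, this reads

$$\Big\|Y_r(q)-\sum_jb_je^{r\theta_j}w_{j,r}\Big\|\le e^{11L},\qquad\text{where }\sum_jb_j^2\le e^L.\tag{10}$$

*Part 1.* Suppose that neither alternative holds. Let $m$ be the number of indices with $\mu_j>y$; then $m\le k$. For $j\le m$ we have $\theta_j\ge f(49h)\ge7\alpha$, and for $j>m$ we have $\theta_j=0$.

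Take any $q$ with $\|q\|=1$, and put $N_r=(\sum_{j\le m}b_j^2e^{2r\theta_j})^{1/2}$. The terms with $j>m$ in (10) have a sum of norm at most $e^{11L}$. Parts 1 and 2 of Lemma 4 therefore give

$$\|Y_s(q)\|\le e^{10L}N_s+e^{12L},\qquad e^{7s\alpha}N_s\le N_{2s}\le\|Y_{2s}(q)\|+e^{12L}.$$

Since $s\alpha\ge20L$, we conclude that

$$\|Y_s(q)\|\le2e^{12L}+e^{-10L-6s\alpha}\|Y_{2s}(q)\|.$$

Squaring shows that (3) fails. By homogeneity, it fails for every $q$.

*Part 2.* We use $q=q_i$. Each of its roots $\lambda_j$ has $\mu_j>\mu_p+h$, so $|\lambda_j-\lambda_p|\ge|\lambda_p|h\ge e^{-5L}$. Before scaling, the coefficients of $q$ have norm at most $2^k$. Hence $|q(\lambda_p)|\ge e^{-6kL}$. As $\theta_p\ge\alpha$, the component of $\zeta$ along $u_p$ shows that

$$\|\zeta\|\ge e^{-L-6kL+s\alpha}\ge e^{19L}.$$

For $0\le r\le s$, we treat eigenvalues outside and inside $[-\rho,\rho]$ separately and obtain

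$$\|U_{s-r}(A/\rho)q(A)\mathbf e\|\le\|\zeta\|+e^{3L/2}\le2\|\zeta\|.$$

By (6), (7) and (9),

$$\|\mathbf e^Tq(A)X_s\|\ge e^{6L}\|\zeta^T\Omega\|-2e^{2L}\|\zeta\|\ge\|\zeta\|.$$

Thus $\|Y_s(q)\|\ge e^{18L}$.

On the other hand, every $j$ with $b_j\ne0$ has $\theta_j\le f(3h)\le3\alpha$. By (10) and Lemma 4, $\|Y_{2s}(q)\|\le e^{12L+6s\alpha}$. The right side of (3) is therefore at most $e^{26L}+e^{24L}$, and (3) holds. □

Distant nodes may hold very different lists. The next lemma shows that they cannot crowd out the level we need.

**Lemma 8.** *LocalSearch$(t)$ takes $O(t)$ rounds with messages of $O(p^3)$ words. If $\mu_p\ge-2L$, the levels collected in line 2 of Algorithm 3 include a level $y<\mu_p$ at which $t\theta_p\le132pL$.*

**Proof.** Stage $i$ takes $6s_i=\Theta(pL/\alpha_i)$ rounds. These bounds grow geometrically, and the last executed stage takes at most $2t$ rounds. A node takes part in at most $100p$ runs at a time. This proves the first claim.

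For the second, we prove by induction that at the start of stage $i$:

- the list of $v^*$ contains $y_i^*$;
- the union of all lists contains at most $100p$ levels that are at least $y_i^*$.

Both statements hold for $i=0$. Suppose that they hold for $i$ and that stage $i$ is executed. By the second statement, truncation never removes $y_i^*$ in line 1. So this level reaches every node within distance $3s_i$ of $v^*$. At this level $\theta_p\le2\alpha_i$, so $3s_i\theta_p\le132pL$ by (8). By Lemmas 6 and 7, $v^*$ completes the run and the level passes. Hence $v^*$ generates $y_{i+1}^*$.

Now let any node generate a level that is at least $y_{i+1}^*$, from a passing level $y$. Then $y\ge y_i^*-h_i/2$. As $y$ and $y_i^*$ are multiples of $h_i$, in fact $y\ge y_i^*>\mu_p-2h_i$. By Lemma 7, $y$ lies in $(\mu_j-49h_i,\mu_j)$ for some $j\le p$. These intervals contain at most $49p$ multiples of $h_i$, which generate at most $98p$ levels. In particular, $y_{i+1}^*$ survives truncation at $v^*$. This completes the induction.

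Let $i$ be the first stage that is not executed. By the two statements, the root collects $y_i^*$. Since $t<3s_i$, at this level $t\theta_p\le6s_i\alpha_i\le132pL$. □

### 3.3. Measuring and stopping

**Lemma 9.** *In each execution of lines 2–5 of Algorithm 3:*

1. *Every estimate satisfies $\hat\mu(y)\ge\mu_p$.*
2. *Line 4 uses a level $y$ with $0\le y-\max(\mu_p,-2L)<\eta$. All nodes complete its run, and $\hat\mu(y)\le y+g(10L/t)$.*
3. *If $k\ge1$ and the algorithm stops, then $Q$ has orthonormal columns and $\|QQ^T-P\|_2\le e^{-L}$.*

**Proof.** Put $\beta=L/t$. By Lemma 4,

$$\max(y,\mu_p)=y+g(\theta_p)\le\hat\mu(y)\le y+g(\theta_p+10\beta).\tag{11}$$

This proves Part 1.

In Part 2, take $y=-2L$ if $\mu_p<-2L$. Otherwise, consider the level supplied by Lemma 8. It has $\theta_p\le132p\beta$, and by Lemma 6 all nodes complete its run in line 3. Using (11), the concavity of $\tanh$, and (4), we get

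$$0\le\bar\mu-\mu_p\le g(\theta_p+10\beta)-g(\theta_p)\le10\beta\tanh(142p\beta)\le1420p\beta\tanh\beta\le2840p\eta .$$

Since also $-2L\le\mu_p<0$, line 4 uses the level $y=\eta\lceil\mu_p/\eta\rceil$. In both cases $\theta_p=0$ at the level $y$. The remaining claims of Part 2 follow from Lemma 6 and (11).

In Part 3, the columns of $Q$ are left singular vectors of $X_t$, and $\|R\|_2=1/\sigma_k$. By Lemma 4 and the stopping rule,

$$\|(I-P)Q\|_2\le\frac{e^{10L+t\theta_p}}{\sigma_k}\le\frac{e^{10L}\max(1,\sigma_p)}{\sigma_k}\le e^{-L}.$$

The left side equals $\|QQ^T-P\|_2$, because the two projections have the same rank. □

**Proof of Theorem 1.** Correctness is Part 3 of Lemma 9. We claim that the algorithm stops once $t\ge\max(21,22L/\phi)$.

Consider the level $y$ from Part 2 of that lemma. There $\max(1,\sigma_p)\le e^{10L}$, so by Lemma 4 it suffices to show that $t\theta_k\ge21L$. If $\mu_p<-2L$, we took $y=-2L$. The gap assumption gives $\mu_k\ge-L$, so $\theta_k\ge f(L)\ge L$, which suffices. If $\mu_p\ge-2L$, subadditivity gives

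$$\phi=f(\mu_k-\mu_p)\le f(\mu_k-y)+f(\eta)=\theta_k+L/t .$$

Hence $t\theta_k\ge t\phi-L\ge21L$, and the claim follows.

The value of $t$ therefore never exceeds the larger of its initial value and $44L/\phi$. The initial value is at most $\max(21,n-1)$. Since $\mu_k-\mu_p\ge|\lambda_k|-|\lambda_p|\ge e^{-L}$, we have $\phi\ge\sqrt2\,e^{-L/2}$. For $L\ge12$, both bounds on $t$ are thus at most $e^L-1$, as we assumed.

It remains to count rounds. A measurement involves $O(p)$ levels. Each can be named with one word, since $\eta\ge e^{-3L}$. The runs take $t$ rounds with messages of $O(p^3)$ words.

As $\theta_1\le f(3L)\le4L$, Lemma 4 shows that each entry of $K$ has $O(t)$ words. We add these entries along the tree modulo a sufficiently large power of two with $O(tL)$ bits, least significant word first. A node can forward a word of its partial sum as soon as it has the corresponding words from its children. So all $O(p^3)$ entries reach the root in $O(D+t)$ rounds. Reporting incomplete runs, collecting the largest levels, and broadcasting are standard pipelined tree operations [14] and fit within the same bound.

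One execution of lines 2–5 thus takes $O(D+t)$ rounds. This is $O(t)$, because the tree has depth at least $D/2$. Summing over the doublings gives $O(D+L/\phi)$.

For messages of $O(b)$ words, let $r=\lceil p^3/b\rceil$. Each round of a run or of LocalSearch is simulated by $r$ rounds, while the tree operations remain pipelined. One execution then takes $O(D+rt)$ rounds. We start from $t=\max(21,\lceil\text{depth}/r\rceil)$, and the total is $O(D+r(1+L/\phi))$. □

**Proof of Theorem 2.** Build the tree and execute lines 2–4 once, with $t=\lceil11L/\sqrt\delta\rceil\le e^L-1$. With one-word messages, this takes $O(D+p^3t)$ rounds. The root rounds the smallest estimate from line 4 up to a multiple $\hat\mu$ of $\eta$ and broadcasts it. By Lemma 9 and (4),

$$\mu_p\le\hat\mu\le\max(\mu_p,-2L)+51(L/t)^2\le\max(\mu_p,-2L)+\delta/2 .$$

Since $e^{\delta/2}\le1+\delta$, we may take $\hat\lambda=e^{\hat\mu}$. □

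**Remark 10.** Suppose that, as in [3], the nodes are given a threshold inside the gap, say $\max(|\lambda_{k+1}|,e^{-3L})\le\rho\le|\lambda_k|-e^{-L}$. Then lines 2–4 can be replaced by a measurement of the single level $\ln\rho$. The same proof gives $O(D+L/\operatorname{arccosh}(|\lambda_k|/\rho))$ rounds with messages of only $O(k^2)$ words.

## 4. Lower bounds

The following bounds hold for arbitrary randomized algorithms, even if all nodes know the network and $\phi$.

**Theorem 11.** *Let $1\le k<n$, $\phi>0$ and $0<\epsilon<1/2$. Suppose that an algorithm outputs within $T$ rounds, with probability at least $2/3$, the rows of a matrix $Q$ with $\|QQ^T-P\|_2\le\epsilon$. Suppose that it does so for every $A$ supported on the network with*

$$\|A\|_2\le\tfrac12,\qquad|\lambda_k|\ge\frac1{2\cosh\phi},\qquad|\lambda_k/\lambda_{k+1}|=\cosh\phi .$$

1. *On every network, $T\ge D$.*
2. *Let $k\le n/2$, $\epsilon\le1/n$ and $B\ge1$. There is a network with $n$ nodes and diameter $O(\log n)$ on which, if messages have at most $B$ bits,*

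$$T\ge\min\Big\{\frac{\ln(1/\epsilon)}{4\phi},\ c\sqrt{\frac n{B\log_2n}}\Big\}-2 .$$

*Here $c>0$ is an absolute constant.*

For $\epsilon\le1/n$ and $\epsilon\le\phi\le\ln(1/\epsilon)$, these matrices have gap at least $\epsilon^{O(1)}$. Theorem 1 applies to them with $L=O(\log(1/\epsilon))$. Both of its terms are therefore necessary as long as $L/\phi=O(\sqrt{n/(B\log n)})$. For $\gamma\le1/2$ we have $\phi=\Theta(\sqrt\gamma)$, which gives the form stated in the abstract.

**Proof.** *Part 1.* Let $v$ and $v'$ be at distance $D$. Take $A$ diagonal, with $a_{vv}=1/(2\cosh\phi)$ and with entries $1/2$ at $k-1$ nodes other than $v,v'$. Let $a_{v'v'}$ be either $1/2$ or $1/(2\cosh^2\phi)$, and let all other entries be zero. Then $P_{vv}$ is $0$ in the first case and $1$ in the second. If $T<D$, the output of $v$ has the same distribution in both cases. Its squared norm cannot be within $\epsilon$ of each value with probability $2/3$.

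*Part 2.* Let $\ell$ be the integer part of the minimum, and suppose for a contradiction that $T\le\ell-2$. In particular, $\ell\ge2$. Put $m=\lfloor n/(4\ell)\rfloor$. For small $c$ we have $\ell+1\le\sqrt n/3$ and $m\ge\ell B\log_2n/(8c^2)$.

*The network.* Take $m$ paths, where path $a$ has nodes $(a,1),\dots,(a,\ell)$. Add a node $o$ adjacent to every $(a,1)$. Add a balanced binary tree with $\ell$ leaves, and join its $j$th leaf from the left to every $(a,j)$. For small $c$, at least $n/2$ spare nodes remain. Attach them to the top of the tree. The diameter is $O(\log n)$.

*The matrices.* For $x\in\{\pm1\}^m$, give the edge from $o$ to $(a,1)$ the weight $x_a/\sqrt m$, and give all path edges the weight $1$. Put $e^\phi$ on the diagonal at $o$, and $e^{-\phi}$ at every $(a,\ell)$. Put $2\cosh\phi$ on the diagonal at $k-1$ spare nodes, and $2$ at one more. All other entries are zero.

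Substitution shows that

$$u(o)=1,\qquad u(a,j)=x_ae^{-j\phi}/\sqrt m$$

defines an eigenvector with eigenvalue $2\cosh\phi$. Without the diagonal entry at $o$, the block on $o$ and the paths is orthogonally similar to a direct sum of path matrices with absolute row sums at most $2$. (In each column $j$, use the same orthonormal basis of $\mathbb R^m$, containing $x/\sqrt m$.) Restoring that entry is a positive semidefinite change of rank one. So all other eigenvalues of the block lie in $[-2,2]$. After division by $4\cosh\phi$, the matrix satisfies the hypotheses.

*The last column reveals $x$.* The principal submatrix of $P$ on the nodes $(a,\ell)$ is $\kappa xx^T/m$, where

$$\kappa=\frac{e^{-2\ell\phi}}{\|u\|^2}\ge\frac{\sqrt\epsilon}{\ell+1}\ge3\epsilon .$$

By Hoeffding's inequality and a greedy choice, there is a set $\mathcal C$ of at least $e^{m/8}/2$ sign vectors with pairwise $|x^Tx'|\le m/2$. Their submatrices are at pairwise distance at least $\kappa\sqrt3/2>2\epsilon$. Hence a correct output at the nodes $(a,\ell)$ determines $x\in\mathcal C$. By averaging, we can fix the random choices so that the algorithm is correct on at least two thirds of $\mathcal C$.

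*Few bits reach the last column.* Give $(a,j)$ the position $j$, each tree node the index of the leftmost leaf in its subtree, and all other nodes the position $1$. Only nodes at position $1$ have inputs that depend on $x$.

An edge from a position at most $r$ to a position above $r+1$ must join an ancestor of leaf $r$ to its right child. There are at most $\lceil\log_2\ell\rceil$ such edges. Record the messages sent down these edges in round $r$. By induction on $r$, the record determines the states, after round $r$, of all nodes at positions above $r+1$. As $T\le\ell-2$, it determines the outputs at the nodes $(a,\ell)$.

The number of possible records is at most $2^{(B+1)\ell\lceil\log_2\ell\rceil}\le2^{16c^2m}$. It must also be at least $e^{m/8}/3$. Since $m\ge1/(8c^2)$, this is impossible for small $c$. □

## 5. Conclusions

Given a word length that resolves the eigenvalue gap, and messages of $O(k^3)$ words, a network can compute its top $k$ eigenspace in time proportional to its diameter plus the number of steps of a tuned Chebyshev iteration. It does not need to orthonormalize along the way, or to be told the tuning parameter.

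Several questions remain. We do not know the best dependence of the message size on $k$. In particular, the $O(k^2)$ words of Remark 10 may suffice without a known threshold. Our lower bound stops growing at about $\sqrt{n/B}$ rounds, which leaves the complexity open for very small gaps.

Finally, the algorithm relies on a fixed tree, reliable links and long integers in local memory. It would be interesting to obtain the additive bound by gossip alone, in the presence of failures, or with local memory that does not grow with the number of steps.
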